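# Two Individuals Determine the Common Atom in Personalized Convolutional Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized Convolutional Dictionary Learning (PerCDL) describes a physiological pattern as a common atom seen through one time warp per individual. In curve registration, such a template is usually defined only up to a common warp, which is fixed by a centering convention. The warps of PerCDL, however, are compositions of $D$ sine layers and do not form a group. We ask whether the data alone then determine the atom, and show that they do. The sine layers freely generate a free group, so two individuals generically determine the atom and every personalization parameter. A tuning-free estimator recovers the parameters at rate $1/\sqrt p$ from $p$ repetitions. We also find the exact cost of this recovery. For $S$ individuals with generic warps of size $\varepsilon$, the local minimax risk amplifies the noise by $\varepsilon^{-q}$, where $q=\lceil SD/(S-1)\rceil-1$, at every width.

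## 1 INTRODUCTION

PerCDL (Roques et al., 2025) learns a dictionary shared by a population, together with a deformation of each atom for each individual. Both outputs are meant to be interpreted. The common atom serves as a reference gait cycle, and the personalization parameters serve as features for classifying electrocardiograms. The deformations are the time warps of Celledoni et al. (2023), which compose $D$ layers of the form identity plus a sine polynomial.

These uses presuppose that the data determine the outputs, and there is a classical reason to doubt it. For any warp $g$, replacing the atom $\phi$ by $\phi\circ g^{-1}$ and each warp $\psi$ by $g\circ\psi$ leaves the data unchanged. The registration literature removes this ambiguity by prescribing the mean warp (Chakraborty and Panaretos, 2017). The convergence theorem of Roques et al. takes the personalization parameters as known. They suggest substituting a $\sqrt p$-consistent estimator, but do not construct one.

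Yet $g\circ\psi$ need not be a composition of $D$ sine layers. This leads to our question: *does the architecture of the warps determine the common atom by itself, and how much data does it take?* Our contributions are as follows.

- We prove that the sine layers satisfy no relation under composition and inversion (Section 2.2, Theorem 1).
- We describe all exact decompositions of a family of personalized atoms. Two individuals generically give uniqueness, with no centering and for any non-constant continuous atom (Section 2.3, Theorem 2).
- We construct a $\sqrt p$-consistent estimator of all personalization parameters (Section 2.4, Theorem 3).
- We determine the local minimax risk for small warps up to constants, at every noise level, depth, width and number of individuals (Section 2.5, Theorem 4).

## 2 IDENTIFYING THE COMMON ATOM

**Notations.** We write $[n]=\{1,\dots,n\}$ and rescale time to $I=[0,\pi]$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_\infty$ is the supremum norm on $I$. The letters $c,C$ denote positive constants that may change from line to line.

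### 2.1 Personalized Atoms

For $v\in\mathbb R^W$, let
$$Q_v(t)=\sum_{w=1}^W v_w\frac{\sin(wt)}{w},\qquad h_v=\mathrm{Id}+Q_v .$$
When $\|v\|_1\le1$ we call $h_v$ a *layer*, and we call it *non-trivial* if $v\neq0$. A layer is an odd increasing homeomorphism of $\mathbb R$ that fixes $0$ and $\pi$. The warps of depth $D$ and width $W$ are
$$\psi_a=h_{a_1}\circ\dots\circ h_{a_D},\qquad a\in\Theta=\{(a_1,\dots,a_D):\|a_d\|_1\le1\text{ for all }d\}.$$
We number the layers starting from the outer one, which is the reverse of the order in Roques et al.

As in their theoretical analysis, there is one atom and its occurrences have been located. We work in continuous time. The common atom is $\phi:I\to\mathbb R^P$ with $P\ge1$, there are $S\ge2$ individuals with parameters $A=(a^s)_{s\in[S]}\in\Theta^S$, and the personalized atoms are
$$y^s=\phi\circ\psi_{a^s}.$$

### 2.2 Algebra of the Time Warps

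Let $\mathcal G$ be the group generated under composition by the layers of all widths. Let $\mathcal M\subset\mathcal G$ be the set of finite compositions of layers, including $\mathrm{Id}$.

**Theorem 1.** *The group $\mathcal G$ is free, and the non-trivial layers form a basis. That is, a non-empty composition of non-trivial layers and their inverses is never the identity unless some layer stands next to its own inverse.*

In particular, each element of $\mathcal M$ is a unique word in non-trivial layers, which we read from the outer layer inward. Its length and its prefixes are well defined.

### 2.3 Identifiability

**H1.** *The atom $\phi$ is continuous and not constant.*

Let $\omega$ be the longest common prefix of the words $\psi_{a^s}$, and write $\psi_{a^s}=\omega\circ u^s$ with $u^s\in\mathcal M$.

**Theorem 2.** *Assume H1.*

1. *A function $\tilde\phi$ and warps $\tilde\psi^s\in\mathcal M$ satisfy $\tilde\phi\circ\tilde\psi^s=y^s$ for all $s$ if and only if, for some $m\in\mathcal M$,*
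$$\tilde\phi=\phi\circ\omega\circ m^{-1},\qquad\tilde\psi^s=m\circ u^s\quad(s\in[S]).$$
2. *Among decompositions with parameters in $\Theta^S$, the atom is unique if and only if $\omega=\mathrm{Id}$ and some individual has $D$ non-trivial layers.*

The only ambiguity is therefore to move layers shared by everyone into or out of the atom. Even when $D$ and $W$ are unknown, the shortest decomposition $(\phi\circ\omega,(u^s)_s)$ is unique. The next hypothesis holds for almost every $A$.

**H2.** *All $a^s_d$ are non-zero, and the outer parameters $a^1_1,\dots,a^S_1$ are not all equal.*

Under H1 and H2, Theorems 1 and 2 show that $(y^s)_s$ determines both $\phi$ and $A$, already for $S=2$ and one channel. If the $y^s$ carry unknown positive amplitudes, one can first normalize them, since warps preserve the supremum norm. The atom is then determined up to scale.

### 2.4 A Registration Estimator

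**Observations.** We observe
$$Y^s(t)=\int_0^ty^s(u)\,du+\xi^s(t),\qquad t\in I,$$
where $\xi^s$ is continuous and $\xi^s(0)=0$. In the *Gaussian model*, the $\xi^s/\delta$ are independent standard Brownian motions, with $\delta=\sigma/\sqrt p$. This corresponds to averaging $p$ repetitions in white noise of level $\sigma$.

We assess the atom through its primitive $F(t)=\int_0^t\phi$. With known warps, $F$ can be estimated at the parametric rate $\delta$, so this loss isolates the effect of the warps.

**Estimator.** For $\tilde a\in\Theta$, define the unwarped signal
$$R^s_{\tilde a}(t)=\int_0^{\psi_{\tilde a}^{-1}(t)}\psi_{\tilde a}'\,dY^s,$$
where the integral is defined by integration by parts. Set
$$\hat A\in\underset{\tilde A\in\Theta^S}{\operatorname{argmin}}\ \max_s\|R^s_{\tilde a^s}-R^1_{\tilde a^1}\|_\infty,\qquad\hat F=R^1_{\hat a^1}.\tag{1}$$
The criterion is continuous on a compact set, so a measurable minimizer exists.

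**Theorem 3.** *Assume H1 and H2, that $\phi$ is $C^1$, and that every true layer has positive derivative. There is a constant $C=C(\phi,A)$ such that, for every noise $(\xi^s)_s$,*
$$|\hat A-A|+\|\hat F-F\|_\infty\le C\max_s\|\xi^s\|_\infty .$$
*In the Gaussian model, the expected error is thus $O(\sigma/\sqrt p)$.*

The bound also covers sampled data. With $L$ equally spaced noisy samples per repetition, piecewise constant interpolation gives $\mathbb E\|\xi^s\|_\infty=O(1/L+\sigma/\sqrt{pL})$.

### 2.5 Theoretical Guarantees: The Cost of Small Warps

**Setup.** To first order, small warps add up and behave like a group. The constant of Theorem 3 should therefore grow as the warps shrink. To measure this, fix $\Lambda>1$ and let
$$\mathcal F=\{\phi\in C^1(I,\mathbb R^P):1\le\|\phi'\|_\infty\le\Lambda,\ \mathrm{Lip}(\phi')\le\Lambda\}.$$
Let $\mathcal B$ be the closed ball of radius $r$ around $B_0\in\mathbb R^{SDW}$. In the Gaussian model, define
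$$\mathcal R_{\rm par}=\inf_{\hat A}\sup_{\phi\in\mathcal F,\,A\in\varepsilon\mathcal B}\mathbb E|\hat A-A|,\qquad
\mathcal R_{\rm atom}=\inf_{\hat F}\sup_{\phi\in\mathcal F,\,A\in\varepsilon\mathcal B}\mathbb E\|\hat F-F\|_\infty,$$
where the infima run over all estimators. Finally, set
$$q=\Big\lceil\frac{SD}{S-1}\Big\rceil-1 .$$

**Theorem 4.** *Fix $S\ge2$ and $D,W\ge1$. For every $B_0$ outside the zero set of a non-zero polynomial, and every small enough $r>0$, there is $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $\delta>0$,*
$$\mathcal R_{\rm par}\asymp\min\{\varepsilon,\ \delta\varepsilon^{-q}\},\qquad\mathcal R_{\rm atom}\asymp\delta+\min\{\varepsilon,\ \delta\varepsilon^{-q}\}.$$
*The implied constants do not depend on $\varepsilon$ or $\delta$. Both rates are attained by (1) with the minimization restricted to $\varepsilon\mathcal B$.*

Ignoring the warps altogether gives an error of order $\delta+\varepsilon$. Theorem 4 says that an error $o(\varepsilon)$ is achievable exactly when
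$$p\gg\sigma^2\,\varepsilon^{-2\lceil SD/(S-1)\rceil}.$$

A count explains the exponent. Up to order $\varepsilon^n$, the comparison of two individuals involves only $nW$ frequencies. This gives $(S-1)nW$ equations for $SDW$ unknowns. The main work is to show that these equations are as independent as possible. All proofs are in Appendix A.

## 3 EXAMPLES

**One Layer, One Frequency.** Let $S=2$ and $D=W=1$, with distinct parameters $a,b\in(-1,1)$. The personalized atoms are related by $y^2=y^1\circ g$, where $g=h_a^{-1}\circ h_b$. Since $g'(0)=\frac{1+b}{1+a}$ and $g'(\pi)=\frac{1-b}{1-a}$,
$$a=\frac{2-g'(0)-g'(\pi)}{g'(0)-g'(\pi)},\qquad\phi=y^1\circ h_a^{-1}.$$
The relative warp thus reveals the absolute one. The denominator equals $2(b-a)/(1-a^2)$, which is of order $\varepsilon$, in agreement with $q=1$.

**Depth and Population Size.** The exponent $q$ falls from $2D-1$ for two individuals to $D$ for $S\ge D+1$.

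| $q$ | $S=2$ | $S=3$ | $S=4$ | $S\ge5$ |
|---|---|---|---|---|
| $D=1$ | 1 | 1 | 1 | 1 |
| $D=2$ | 3 | 2 | 2 | 2 |
| $D=3$ | 5 | 4 | 3 | 3 |
| $D=4$ | 7 | 5 | 5 | 4 |

The gait study of Roques et al. uses $D=4$ and $S=150$. For that architecture, the threshold on $p$ scales as $\sigma^2\varepsilon^{-10}$. This is a scaling law for small warps, and we do not evaluate its constant.

## 4 DISCUSSION

### 4.1 Related Works

Chakraborty and Panaretos (2017) prove that a template is identifiable from the law of the curves when the mean warp is the identity. They also show that this condition cannot be dropped for unrestricted warps. Bigot and Charlier (2011) use centering constraints in parametric deformation models. For the warps of PerCDL, Theorem 2 needs only two curves and no such constraint. Celledoni et al. (2023) study the approximation properties and Lipschitz constants of these warps.

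Recovering a network from its input–output map has been studied for sigmoidal networks (Fefferman, 1994; Vlačić and Bölcskei, 2019) and for polynomial residual networks (Dahlgren et al., 2026). Urabe (1978) proved unique factorization for certain compositions of two entire functions of the form identity plus periodic. In our problem the map $\psi_a$ is hidden behind an unknown atom, and only quotients $\psi_a^{-1}\circ\psi_b$ are visible. This is why we need a theorem that includes inverses.

Explicit free groups of maps of the line were found by White (1988) and Cohen (1995). The use of the theorem of Ax (1971) to exclude relations under composition appears in Panazzolo (2015), for Möbius maps and the exponential. We apply the same tool to the sine layers, where the residual form allows a direct count of transcendence degrees.

Our lower bound matches leading Taylor coefficients, as is done for finite mixtures (Heinrich and Kahn, 2018) and super-resolution (Batenkov et al., 2021). To our knowledge, neither Theorem 1 nor the exponent in Theorem 4 was known.

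### 4.2 Conclusion

The common atom and the personalization parameters of PerCDL are generically determined by the data. For small warps, this information is weak: each additional layer costs at least one more factor $1/\varepsilon$ in noise amplification. Depth helps reconstruction but makes the parameters harder to estimate, while width leaves the exponent unchanged.

Our results concern one atom with known occurrences. The upper bound in Theorem 4 is local, since the estimator is given the ball $\varepsilon\mathcal B$, and we do not track the dependence of the constants on $S$. We also make no claim that the non-convex problem (1) can be solved efficiently.

## References

- J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.
- D. Batenkov, G. Goldman, Y. Yomdin. Super-resolution of near-colliding point sources. *Information and Inference*, 10:515–572, 2021.
- J. Bigot, B. Charlier. On the consistency of Fréchet means in deformable models for curve and image analysis. *Electronic Journal of Statistics*, 5, 2011.
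- E. Celledoni, H. Glöckner, J. Riseth, A. Schmeding. Deep neural networks on diffeomorphism groups for optimal shape reparameterization. arXiv:2207.11141, 2023.
- A. Chakraborty, V. M. Panaretos. Functional registration and local variations: identifiability, rank, and tuning. arXiv:1702.03556, 2017.
- S. D. Cohen. The group of translations and positive rational powers is free. *Quarterly Journal of Mathematics*, 46:21–93, 1995.
- I. Dahlgren, G. L. Marchetti, K. Kohn. Polynomial residual networks are generically identifiable. arXiv:2610.33738, 2026.
- C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10, 1994.
- P. Heinrich, J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2018.
- D. Panazzolo. PSL(2,C), the exponential and some new free groups. arXiv:1509.00783, 2015.
- A. Roques, S. Gruffaz, K. Kim, A. O. Durmus, L. Oudre. Personalized convolutional dictionary learning of physiological time series. *AISTATS*, 2025.
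- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- H. Urabe. Uniqueness of the factorization under composition of certain entire functions. *Journal of Mathematics of Kyoto University*, 18, 1978.
- V. Vlačić, H. Bölcskei. Neural network identifiability for a family of sigmoidal nonlinearities. arXiv:1906.06994, 2019.
- S. White. The group generated by $x\mapsto x+1$ and $x\mapsto x^p$ is free. *Journal of Algebra*, 118, 1988.

## A COMPLETE PROOFS

### A.1 Proof of Theorem 1

A layer with $\|v\|_1=1$ may have critical points, so elements of $\mathcal G$ need not be analytic everywhere. They still obey an identity principle.

**Lemma 1.** *Let $g_1,\dots,g_n\in\mathcal G$ and let $H$ be entire on $\mathbb C^n$. The $g_j$ are all analytic on some open interval. The function $H(g_1,\dots,g_n)$ either vanishes on $\mathbb R$ or has only isolated zeros.*

*Proof.* Fix $t_0\in\mathbb R$. We claim that for each $g\in\mathcal G$ there is an odd $N$ such that $f(u)=g(t_0+u^N)$ is analytic near $0$. This holds for $\mathrm{Id}$, and it passes from $g$ to $h\circ g$ for any layer $h$.

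To treat $h^{-1}\circ g$, let $x_0=h^{-1}(f(0))$. Both $h$ and $f$ are analytic and strictly increasing, so locally
$$h(x)-h(x_0)=\chi(x)^m,\qquad f(u)-f(0)=u^l\kappa(u),$$
with $m$ odd, $\chi$ and $\kappa$ analytic, $\chi'(x_0)>0$ and $\kappa(0)>0$. Then $h^{-1}(f(u^m))=\chi^{-1}\big(u^l\kappa(u^m)^{1/m}\big)$ is analytic, which proves the claim.

Taking a product, we find one odd $N$ that serves all the $g_j$. They are therefore analytic on a punctured neighborhood of $t_0$. Moreover, $H(g_1,\dots,g_n)$ either vanishes near $t_0$ or has no zero in a punctured neighborhood of it. The set of points near which it vanishes is thus open and closed. ∎

We use the following theorem of Ax (1971). *If $f_1,\dots,f_n$ are holomorphic on a disc, $n\ge1$, and no non-trivial integer combination of them is constant, then $\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

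**Lemma 2.** *Let $\mathcal V$ be the set of functions that are integer linear combinations of elements of $\mathcal G$. The functions $e^{if}$, $f\in\mathcal V$, are linearly independent over $\mathbb C$. In particular, so are the functions $\sin(wg)$, for integers $w\ge1$ and $g\in\mathcal G$.*

*Proof.* Any finitely many elements of $\mathcal V$ lie in the additive group generated by a finite set $\mathcal K\subset\mathcal G$. Enlarge $\mathcal K$ so that it contains $\mathrm{Id}$, and so that each of its elements is reached from $\mathrm{Id}$ within $\mathcal K$ by steps $g\mapsto h^{\pm1}\circ g$. The additive group generated by $\mathcal K$ is torsion-free, so it has a basis $f_1,\dots,f_n$.

By Lemma 1, the elements of $\mathcal K$ extend holomorphically to a disc centered on the real line. If an integer combination of the $f_j$ is constant there, it is constant on $\mathbb R$ by Lemma 1. It vanishes at $0$, so it is the trivial combination. Ax's theorem therefore applies to $if_1,\dots,if_n$.

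Let $K=\mathbb C(e^{if_1},\dots,e^{if_n})$. Whenever $g$ and $h_v\circ g$ both lie in $\mathcal K$, their difference $Q_v(g)$ is a Laurent polynomial in $e^{ig}$, and so belongs to $K$. Hence $g-\mathrm{Id}\in K$ for all $g\in\mathcal K$, and every $f_j$ lies in $K(\mathrm{Id})$.

By Ax's theorem, $K(\mathrm{Id})$ has transcendence degree at least $n+1$, so $K$ has transcendence degree at least $n$. Thus the $e^{if_j}$ are algebraically independent, and their Laurent monomials are linearly independent.

For the last assertion, note that the functions $wg$, with $w\in\mathbb Z\setminus\{0\}$ and $g\in\mathcal G$, are distinct, because $wg(\pi)=w\pi$. ∎

*Proof of Theorem 1.* Suppose that $h_{v_n}^{e_n}\circ\dots\circ h_{v_1}^{e_1}=\mathrm{Id}$ is a shortest non-empty reduced relation, with $v_j\ne0$ and $e_j=\pm1$. Put $g_0=\mathrm{Id}$ and $g_j=h_{v_j}^{e_j}\circ g_{j-1}$, and read indices modulo $n$. By minimality, $g_0,\dots,g_{n-1}$ are distinct, and the first and last letters are not inverse to each other.

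Let $x_j=g_{j-1}$ if $e_j=1$, and $x_j=g_j$ if $e_j=-1$. In both cases $g_j-g_{j-1}=e_jQ_{v_j}(x_j)$. Summing over $j$ gives
$$\sum_{j=1}^ne_jQ_{v_j}(x_j)=0 .$$
By Lemma 2, $\sum_{j:\,x_j=x_1}e_jv_j=0$. Write $x_1=g_k$. Only the indices $k$ and $k+1$ can occur in this sum. If just one occurs, then some $v_j$ is zero. If both occur, then $e_k=-1$, $e_{k+1}=1$ and $v_k=v_{k+1}$, so two cyclically adjacent letters cancel. Both cases are contradictions. ∎

### A.2 Proof of Theorem 2

We first show that, for $g\in\mathcal G$,
$$\phi\circ g=\phi\quad\Longrightarrow\quad g=\mathrm{Id}.\tag{2}$$
If $g\ne\mathrm{Id}$, it has finitely many fixed points in $I$ by Lemma 1. Every orbit of $g$ in $I$ is monotone and converges to one of them. If also $\phi\circ g=\phi$, then by continuity $\phi$ takes finitely many values and is constant, contrary to H1. The same argument applies to $\phi^\circ=\phi\circ\omega$.

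*Part 1.* The stated decompositions clearly reproduce the $y^s$. Conversely, suppose that $\tilde\phi\circ\tilde\psi^s=\phi^\circ\circ u^s$ for all $s$, and put $m_s=\tilde\psi^s\circ(u^s)^{-1}$. Then $\tilde\phi=\phi^\circ\circ m_s^{-1}$ for every $s$. By (2), all the $m_s$ equal one element $m\in\mathcal G$.

Cancelling the longest common suffix of $\tilde\psi^s$ and $u^s$ writes $m$ as a reduced word $\mu\circ\nu^{-1}$, where $\mu\in\mathcal M$ and $\nu$ is a prefix of $u^s$. By Theorem 1, $\nu$ does not depend on $s$. The $u^s$ have no non-empty common prefix, so $\nu=\mathrm{Id}$ and $m\in\mathcal M$.

*Part 2.* By (2), different choices of $m$ give different atoms. If $\omega\ne\mathrm{Id}$, both $m=\omega$ and $m=\mathrm{Id}$ give parameters in $\Theta^S$. If $\omega=\mathrm{Id}$ and all $u^s$ have length less than $D$, any single layer of width $W$ can serve as $m$. If $\omega=\mathrm{Id}$ and some $u^s$ has length $D$, then $m\circ u^s$ has length at most $D$ only for $m=\mathrm{Id}$. ∎

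### A.3 Proof of Theorem 3

For $a\in\Theta$, put $\tau_0=\mathrm{Id}$ and $\tau_d=h_{a_d}^{-1}\circ\tau_{d-1}$. For a direction $\alpha\in(\mathbb R^W)^D$, the chain rule gives
$$X_a\alpha:=(\partial_a\psi_a[\alpha])\circ\psi_a^{-1}=\sum_{d=1}^DQ_{\alpha_d}(\tau_d)\prod_{1\le j<d}h'_{a_j}(\tau_j).\tag{3}$$

**Lemma 3.** *Under the assumptions of Theorem 3, if the functions $X_{a^s}\alpha^s$, $s\in[S]$, coincide on an open interval, then all $\alpha^s$ are zero.*

*Proof.* By Lemma 1, they coincide on $\mathbb R$. Fix $s$, and use H2 to choose $s'$ with $a_1^{s'}\ne a_1^s$. By Theorem 1, the $2D$ functions $\tau^s_d,\tau^{s'}_d$, $d\in[D]$, are distinct.

By Lemma 2 and H2, the $2D$ bounded functions $Q_{a^s_d}(\tau^s_d)$ and $Q_{a^{s'}_d}(\tau^{s'}_d)$ are linearly independent. They remain so together with the unbounded function $\mathrm{Id}$. Since $\tau_d=\mathrm{Id}-\sum_{j\le d}Q_{a_j}(\tau_j)$, the $2D$ functions $\tau^s_d,\tau^{s'}_d$ are linearly independent too.

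By Lemma 2 again, the functions $e^{i\tau^s_d},e^{i\tau^{s'}_d}$ are algebraically independent. The equation $X_{a^s}\alpha^s=X_{a^{s'}}\alpha^{s'}$ is a Laurent polynomial identity in them. It therefore remains true when the $\tau$'s are replaced by independent real variables. Setting all of these to zero except $\tau^s_d$ yields
$$Q_{\alpha_d^s}(\tau^s_d)\prod_{j<d}h'_{a^s_j}(0)=0\quad\text{for all }\tau_d^s\in\mathbb R .$$
The product is positive, so $\alpha^s_d=0$. ∎

*Proof of Theorem 3.* Write $\|f\|_\star=\sup_{t\in I}|\int_0^tf|$ and $\bar\xi=\max_s\|\xi^s\|_\infty$, and define
$$\Delta(\tilde A)=\max_s\big\|y^s\circ\psi_{\tilde a^s}^{-1}-y^1\circ\psi_{\tilde a^1}^{-1}\big\|_\star .$$
With $x=\psi_{\tilde a}^{-1}(t)$, a change of variables gives
$$R^s_{\tilde a}(t)=\int_0^ty^s\circ\psi_{\tilde a}^{-1}+\psi_{\tilde a}'(x)\xi^s(x)-\int_0^x\psi_{\tilde a}''\,\xi^s .$$
The last two terms together are at most $C_0\bar\xi$ in norm, where $C_0$ depends only on $D$ and $W$. Since $\Delta(A)=0$, comparing the criterion (1) at $\hat A$ and at $A$ gives the first inequality below. The second follows directly from the last display:
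$$\Delta(\hat A)\le4C_0\bar\xi,\qquad\|\hat F-F\|_\infty\le C_0\bar\xi+\|y^1\circ\psi_{\hat a^1}^{-1}-\phi\|_\star .\tag{4}$$

The map $\tilde a\mapsto y^s\circ\psi_{\tilde a}^{-1}$ is continuous on $\Theta$ for the supremum norm. It is differentiable at $a^s$, with derivative $\alpha\mapsto-\phi'\,X_{a^s}\alpha$. Since $\phi'\ne0$ on some interval, Lemma 3 shows that
$$(\alpha^s)_s\mapsto\max_s\|\phi'\,(X_{a^s}\alpha^s-X_{a^1}\alpha^1)\|_\star$$
is a norm. Hence $\Delta(\tilde A)\ge c|\tilde A-A|$ near $A$.

If $\Delta(\tilde A)=0$, then $\tilde A$ gives an exact decomposition, so $\tilde A=A$ by Theorems 1 and 2. By compactness, the inequality $\Delta(\tilde A)\ge c|\tilde A-A|$ extends to all of $\Theta^S$ with a smaller $c$. Differentiability at $a^1$ and boundedness also give $\|y^1\circ\psi_{\tilde a}^{-1}-\phi\|_\star\le C|\tilde a-a^1|$ on $\Theta$. The theorem now follows from (4). ∎

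### A.4 Proof of Theorem 4

#### A.4.1 Expansion of Small Warps

For $b,\tilde b$ in a fixed ball of $(\mathbb R^W)^D$ and small $\varepsilon$, let
$$\rho=\psi_{\varepsilon b}\circ\psi_{\varepsilon\tilde b}^{-1}-\mathrm{Id}.$$
This function is analytic in $(\varepsilon,b,\tilde b,t)$, and odd and $2\pi$-periodic in $t$. It vanishes when $\varepsilon=0$ or $b=\tilde b$.

Consider the ring of formal series $\sum_k\varepsilon^kT_k(t)$, where $T_k$ is a trigonometric polynomial of degree at most $kW$ whose coefficients are polynomial in the parameters. If $f$ is in this ring and has no $\varepsilon^0$ term, then the same holds for
$$\varepsilon Q_v(\mathrm{Id}+f)=\sum_{j\ge0}\varepsilon Q_v^{(j)}f^j/j! .$$
The maps $\mathrm{Id}+f$ of this form are therefore stable under left composition with $h_{\varepsilon v}$. They are also stable under left composition with $h_{\varepsilon v}^{-1}$, as one sees by solving $\tilde f=f-\varepsilon Q_v(\mathrm{Id}+\tilde f)$ by iteration. So the Taylor series of $\rho$ in $\varepsilon$ lies in the ring.

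Let $\Pi_n$ be the Fourier projection on $\sin t,\dots,\sin(nWt)$, with $\Pi_0=0$. Since $\partial_\varepsilon^{n+1}\rho$ vanishes for $b=\tilde b$, Taylor's formula gives
$$\|\rho-\Pi_n\rho\|_\infty\le C_n\,\varepsilon^{n+1}|b-\tilde b|.\tag{5}$$

For $k\ge0$ and $w\in[W]$, write the coefficient of $\sin((kW+w)t)$ in $\rho$ as $\varepsilon^{k+1}\Gamma_{k,w}(\varepsilon,b,\tilde b)$. The function $\Gamma_{k,w}$ extends analytically to $\varepsilon=0$, where it is a polynomial. Let $\ell_{k,w}(b)$ be its derivative in $b$ at $(0,b,b)$. On the diagonal we have $\partial_b\rho[\alpha]=\varepsilon X_{\varepsilon b}\alpha$, so
$$\ell_{k,w}(b)\alpha\ \text{ is the coefficient of }\ \varepsilon^k\sin((kW+w)t)\ \text{ in }\ X_{\varepsilon b}\alpha .\tag{6}$$

For $B=(b^s)_s$ and $\tilde B=(\tilde b^s)_s$, define
$$G_n(\varepsilon,B,\tilde B)=\Big(\Gamma_{k,w}(\varepsilon,b^s,\tilde b^s)-\Gamma_{k,w}(\varepsilon,b^1,\tilde b^1)\Big)_{2\le s\le S,\ 0\le k<n,\ w\in[W]} .$$
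Let $M_n(B)$ be its derivative in $B$ at $(0,B,B)$.

**Lemma 4.** *For $B$ outside the zero set of a non-zero polynomial:*

1. *$M_{q+1}(B)$ is injective;*
2. *the map $\alpha\mapsto\big(M_q(B)\alpha,\ \ell_{0,1}(b^1)\alpha^1\big)$ is surjective.*

The entries of these matrices are polynomials in $B$. It therefore suffices to find one $B$ with both properties.

#### A.4.2 Proof of Lemma 4

**Step 1: Separating the frequencies.** Take $b_{d,w}=0$ for $w<W$ and $b_{d,W}=2\gamma_d$, where $\gamma\in\mathbb R^D$. With $\tau_d$ as in (3) for $a=\varepsilon b$, put $z_d=\varepsilon e^{iW\tau_d}$ and $z=z_0$. Then
$$iW(\tau_{d-1}-\tau_d)=\gamma_d(z_d-\bar z_d),\qquad h'_{a_d}(\tau_d)=1+\gamma_d(z_d+\bar z_d).$$
The relations $z_{d-1}=z_de^{\gamma_d(z_d-\bar z_d)}$ and their conjugates determine $z_d$ and $\bar z_d$ as power series in $(z,\bar z)$ with real coefficients. With $\theta=w/W$,
$$e^{iw\tau_d}\prod_{j<d}h'_{a_j}(\tau_j)=e^{iwt}\exp\Big(-\theta\sum_{j\le d}\gamma_j(z_j-\bar z_j)\Big)\prod_{j<d}\big(1+\gamma_j(z_j+\bar z_j)\big).$$

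A monomial $z^{k-l}\bar z^l$ on the right contributes a real multiple of $\varepsilon^k\sin((w+(k-2l)W)t)$ to the imaginary part. This frequency exceeds $kW$ in absolute value only if $l=0$. To compute (6), we may thus set $\bar z=0$, which makes every $\bar z_j$ vanish. Writing $[z^k]$ for the coefficient of $z^k$, we obtain
$$\ell_{k,w}(b)\alpha=\frac1w\sum_{d=1}^D\alpha_{d,w}\,[z^k]E_d,\qquad E_d(z)=\Big(\frac{z_d}{z}\Big)^{\theta}\prod_{j<d}(1+\gamma_jz_j),\tag{7}$$
where now $z_{j-1}=z_je^{\gamma_jz_j}$. The coefficient $[z^k]E_d$ is a homogeneous polynomial of degree $k$ in $\gamma$.

**Step 2: No maximal minor vanishes.** We show by induction on $D$ that, for $\theta>0$, every $D\times D$ minor of the matrix $([z^k]E_d)_{k\ge0,\,d\in[D]}$ is a non-zero polynomial in $\gamma$.

Take $\gamma_1=-1$, so that $z_1=U(z)$ solves $z=Ue^{-U}$. Then
$$E_1=(U/z)^\theta,\qquad E_d=(U/z)^\theta(1-U)\,\hat E_{d-1}(U)\quad(d\ge2),$$
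where the $\hat E_j$ are the series (7) for $\hat\gamma=(\gamma_2,\dots,\gamma_D)$.

If $D\ge2$, the induction hypothesis provides $\hat\gamma$ such that the span of the $\hat E_j$ has a basis $f_j(z)=z^j+O(z^{D-1})$, $0\le j\le D-2$. Replacing $\hat\gamma$ by $\lambda\hat\gamma$ turns this basis into $\lambda^{-j}f_j(\lambda z)$, which tends to $z^j$ coefficientwise as $\lambda\to0$. Now $1$ and the $(1-U)U^j$, $0\le j\le D-2$, span the polynomials in $U$ of degree less than $D$. Hence suitable linear combinations of $E_1,\dots,E_D$ tend coefficientwise to
$$(U/z)^\theta U^j,\qquad0\le j<D .$$
For $D=1$ this family is just $E_1$. In all cases, it suffices to show that its maximal minors are non-zero.

Lagrange inversion gives $[z^m](U/z)^x=x(m+x)^{m-1}/m!$. Therefore, for all $k\ge0$,
$$[z^k]\,(U/z)^\theta U^j=(\theta+j)\,\frac{(k+\theta)^{k-1}}{k!}\prod_{l=0}^{j-1}\Big(1-\frac{l+\theta}{k+\theta}\Big).$$
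The product is a polynomial of exact degree $j$ in $1/(k+\theta)$. Each maximal minor is thus a non-zero multiple of a Vandermonde determinant in distinct nodes $1/(k+\theta)$. This completes the induction.

**Step 3: Placing the individuals in general position.** Fix $\gamma$ such that all maximal minors with rows in $\{0,\dots,q\}$ are non-zero, for every $w\in[W]$. Give individual $s$ the parameter $\lambda_s\gamma$, where $\lambda_1=1$ and each later $\lambda_s$ is large in terms of the preceding ones.

Fix $w\in[W]$ and $n\in\{q,q+1\}$, and note that $n\ge D$. Let
$$N=([z^k]E_d)_{0\le k<n,\,d\in[D]},\qquad N_s=\operatorname{diag}(\lambda_s^k)_{0\le k<n}\,N,$$
and let $V_s\subset\mathbb R^n$ be the column space of $N_s$. By (7), $M_n$ is block diagonal in $w$. Up to the factor $1/w$, its block is $(\alpha^s)_s\mapsto(N_s\alpha^s-N_1\alpha^1)_{s\ge2}$. The map $\alpha\mapsto N_1\alpha^1$ identifies the kernel of this block with $\bigcap_sV_s$.

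Let $Z_s$ be the space of vectors supported on the last $\min\{n,s(n-D)\}$ coordinates. We claim that
$$V_1\cap\dots\cap V_s\cap Z_s=\{0\}.\tag{8}$$
By the choice of $\gamma$, no non-zero vector of $V_1$ is supported on $n-D$ coordinates. This gives the case $s=1$.

For $s\ge2$, split $x\in Z_s$ as $x'+x''$, where $x''\in Z_{s-1}$ and $x'$ is supported on the at most $n-D$ preceding coordinates.

- On $V_1\cap\dots\cap V_{s-1}\cap Z_s$, the map $x\mapsto x'$ is injective by induction. So $|x''|\le C|x'|$ there.
- On $V_1\cap Z_s$, the map $x\mapsto x''$ is injective, so $|x'|\le C|x''|$ there. Applying $\operatorname{diag}(\lambda_s^k)$ gives $|x'|\le C\lambda_s^{-1}|x''|$ on $V_s\cap Z_s$.

The constant $C$ does not depend on $\lambda_s$, so (8) holds once $\lambda_s>\max(1,C^2)$. One choice of the $\lambda_s$ serves the finitely many pairs $(w,n)$.

**Step 4: Counting dimensions.** For $n=q+1$ we have $S(n-D)\ge n$. Then $Z_S=\mathbb R^n$, and (8) shows that every block is injective. This is property 1.

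For $n=q$, put $m=n-S(n-D)=SD-(S-1)q$, which is at least $1$. Each $V_s$ has codimension $n-D$, so $\bigcap_sV_s$ has dimension at least $m$. By (8), its projection on the first $m$ coordinates is injective, and hence bijective. Each block therefore has rank $SD-m=(S-1)q$ and is surjective. Moreover, the first coordinate does not vanish identically on its kernel. For $w=1$ this coordinate is $\ell_{0,1}(b^1)\alpha^1$, which gives property 2. ∎

#### A.4.3 Upper Bounds

Let $B_0$ satisfy Lemma 4. Below, constants do not depend on $\varepsilon$, $\delta$ or $\phi\in\mathcal F$.

The set $\{\phi':\phi\in\mathcal F\}$ is compact for the supremum norm and does not contain $0$. A non-zero sine polynomial has finitely many zeros in $I$. By compactness,
$$\|\phi'T\|_\star\ge c\|T\|_\infty\tag{9}$$
for all $\phi\in\mathcal F$ and all sine polynomials $T$ of degree at most $(q+1)W$.

Choose $r$ and $\varepsilon_0$ so small that, on $[0,\varepsilon_0]\times\mathcal B^2$, the matrix $\partial_BG_{q+1}$ differs from $M_{q+1}(B_0)$ by at most half the least singular value of the latter. Since $G_{q+1}(\varepsilon,\tilde B,\tilde B)=0$, integration along a segment gives
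$$|G_{q+1}(\varepsilon,B,\tilde B)|\ge c|B-\tilde B|\qquad(B,\tilde B\in\mathcal B).$$

Let $A=\varepsilon B$ be the true parameter, let $\tilde A=\varepsilon\tilde B$, and let $\rho^s$ be the function $\rho$ for the pair $(b^s,\tilde b^s)$. By the last inequality and (5), there is an $s$ such that $T=\Pi_{q+1}(\rho^s-\rho^1)$ satisfies
$$\|T\|_\infty\ge c\,\varepsilon^{q+1}|B-\tilde B|,\qquad\|\rho^s-\rho^1-T\|_\infty\le C\varepsilon\|T\|_\infty .$$
Since $\phi'$ is Lipschitz and $\rho^s,\rho^1=O(\varepsilon)$,
$$y^s\circ\psi_{\tilde a^s}^{-1}-y^1\circ\psi_{\tilde a^1}^{-1}=\phi\circ(\mathrm{Id}+\rho^s)-\phi\circ(\mathrm{Id}+\rho^1)=\phi'T+O(\varepsilon\|T\|_\infty).$$
For small $\varepsilon_0$, (9) then gives $\Delta(\tilde A)\ge c\,\varepsilon^q|\tilde A-A|$.

The inequalities (4) also hold for the estimator restricted to $\varepsilon\mathcal B$. Combining them with this bound, and with (5) for $n=0$, yields
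$$|\hat A-A|\le\min\{2r\varepsilon,\ C\varepsilon^{-q}\bar\xi\},\qquad\|\hat F-F\|_\infty\le C_0\bar\xi+C|\hat A-A| .$$
Since $\mathbb E\bar\xi\le C\delta$, both upper bounds follow.

#### A.4.4 Lower Bounds

We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two laws have Kullback–Leibler divergence at most $\kappa$ and their targets are at distance $d$, then every estimator has expected error at least $de^{-\kappa}/8$ under one of them. In the Gaussian model, the divergence between the laws with signals $(y^s)_s$ and $(\tilde y^s)_s$ is $\sum_s\|y^s-\tilde y^s\|_{L^2}^2/(2\delta^2)$.

Consider the map
$$B\mapsto\big(G_q(\varepsilon,B,B_0),\ \Gamma_{0,1}(\varepsilon,b^1,b_0^1)\big).$$
It vanishes at $B_0$ for every $\varepsilon$. By Lemma 4, its derivative at $B_0$ is surjective when $\varepsilon=0$. Apply the implicit function theorem on a complement of the kernel of this derivative. After reducing $\varepsilon_0$, we obtain $\eta_0>0$ and a smooth family $B=B(\varepsilon,\eta)\in\mathcal B$, for $0\le\varepsilon\le\varepsilon_0$ and $0\le\eta\le\eta_0$, whose image is $(0,\eta)$. It satisfies $B(\varepsilon,0)=B_0$, and hence
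$$c\eta\le|B-B_0|\le C\eta .$$

Let $\rho^s$ now correspond to the pair $(b^s,b_0^s)$. By construction, $\Pi_q(\rho^s-\rho^1)=0$, and the coefficient of $\sin t$ in $\rho^1$ is $\varepsilon\eta$. With (5), this gives
$$\|\rho^s-\rho^1\|_\infty\le C\varepsilon^{q+1}\eta,\qquad\|\Pi_1\rho^1\|_\infty\ge c\,\varepsilon\eta,\qquad\|\rho^1-\Pi_1\rho^1\|_\infty\le C\varepsilon^2\eta .$$

Fix $\phi_0$ satisfying the inequalities that define $\mathcal F$ strictly, and let $\phi_1=\phi_0\circ(\mathrm{Id}+\rho^1)$. Since $\|\rho^1\|_{C^2}=O(\varepsilon)$, we have $\phi_1\in\mathcal F$ for small $\varepsilon_0$. Compare the hypotheses $(\phi_0,\varepsilon B)$ and $(\phi_1,\varepsilon B_0)$. Their personalized atoms are
$$\phi_0\circ(\mathrm{Id}+\rho^s)\circ\psi_{\varepsilon b_0^s}\qquad\text{and}\qquad\phi_0\circ(\mathrm{Id}+\rho^1)\circ\psi_{\varepsilon b_0^s},$$
so the divergence is at most $C\varepsilon^{2q+2}\eta^2/\delta^2$.

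Their parameters are at distance at least $c\varepsilon\eta$. Also $\phi_1-\phi_0=\phi_0'\,\Pi_1\rho^1+O(\varepsilon^2\eta)$, so (9) gives $\|\phi_1-\phi_0\|_\star\ge c\varepsilon\eta$ for small $\varepsilon_0$. The choice $\eta=\min\{\eta_0,\delta\varepsilon^{-q-1}\}$ keeps the divergence bounded. It shows that both risks are at least $c\min\{\varepsilon,\delta\varepsilon^{-q}\}$.

Finally, compare $\phi_0$ with $\phi_0+\delta e$, where $e\in\mathbb R^P$ is a unit vector, keeping the same warps. The divergence is $S\pi/2$ and the primitives are at distance $\pi\delta$. Hence $\mathcal R_{\rm atom}\ge c\delta$, which completes the proof of Theorem 4. ∎
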